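# THE ADMISSIBLE GROWTH OF THE DIMENSION IN A NONHOMOGENEOUS LANGEVIN SAMPLER FOR GAUSSIAN FIELDS WITH BOUNDED INTERACTION

Claude

*Autonomous unpublished manuscript*

A Gaussian random field conditioned on nonlinear observations can be sampled by a Langevin process whose dimension increases with time. We study how fast it may increase when the negative log-likelihood $Q$ is bounded. Convergence in law and almost sure convergence of empirical averages hold for every linear schedule if $Q$ is almost everywhere continuous, and for every schedule if $Q$ is Hölder continuous with exponent $\alpha>1/2$. For the Karhunen–Loève expansion of a field with $H^m$ energy in dimension $d<2m$, using $t^\kappa$ modes at time $t$, $\kappa\ge1$, they hold for all bounded $\alpha$-Hölder $Q$ on $L_2$ if and only if $\kappa(1-4\alpha m/d)<1$. The same criterion applies in the uniform norm if $m\ge d$ and the eigenfunctions are uniformly bounded.

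*AMS subject classifications.* Primary 60G60; secondary 60J60, 65C05.

*Key words and phrases.* Nonhomogeneous diffusions, Galerkin approximations, hypercontractivity, $p$-variation.

## 1. Introduction.

Let $X=\sum\xi_j\varphi_j$ be a Gaussian signal whose conditional law, given the observations, has density proportional to $e^{-Q}$ with respect to the prior. We call $Q$ the interaction and assume throughout that it is bounded. Amit and Piccioni (1991) proposed to sample this law by running the Langevin diffusion of the first $h$ coefficients for a time $c$, appending an independent Gaussian coefficient, and repeating. They proved weak convergence, and mean square convergence of empirical averages, when $Q$ has two bounded derivatives, $0\le Q\le\bar Q$ and $c>\bar Qe^{\bar Q}$.

We show in Theorem 1 that for such $Q$ no condition on the holding times is needed. The schedule may be arbitrary as soon as $Q$ is Hölder continuous with exponent $\alpha>1/2$. If $Q$ is only continuous almost everywhere, every constant holding time $c>0$ will do. In both cases the empirical averages converge almost surely, and the law at time $t$ approaches the current Galerkin posterior in total variation.

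Between these cases there is a threshold, which is our main subject. Suppose that the $\varphi_j$ are orthogonal in a Hilbert space, $\|\varphi_j\|\asymp j^{-s}$, and the time spent in dimension $h$ is of order $h^{-\gamma}$, $0\le\gamma<1$. Theorems 1 and 2 show that the process converges for all bounded $\alpha$-Hölder interactions exactly when

$$\gamma<4s\alpha .$$

The factor 4 has a simple explanation. One refinement changes the interaction by about $a=h^{-s\alpha}$. Successive changes, a time $\tau=h^{-\gamma}$ apart, can form a travelling wave of wavelength $\sqrt\tau$, which drags the diffusion at speed $a^2/\sqrt\tau$. Section 6 builds such a wave out of one fixed interaction. Section 4 shows that no other mechanism acts sooner, by means of a dimension-free stability estimate for potentials with small $p$-variation in time, $p<4$, and no regularity in space.

Later work on function space sampling has mostly treated homogeneous chains. Hairer, Stuart and Vollmer (2014) obtain dimension-free spectral gaps, and Hoang, Schwab and Stuart (2013) combine chains at different levels. Davis, Marzouk, Smith and Pillai (2022) refine the likelihood along one chain in a fixed dimension. The laws of large numbers of Fort, Moulines and Priouret (2011) and Lau and Yano (2026) allow changing kernels but rest on drift and minorization conditions. Functional inequalities have been applied to nonhomogeneous chains under stability or monotonicity assumptions on the measures [see Saloff-Coste and Zúñiga (2011) and Moumeni (2024)]. For Langevin diffusions following a moving target in a fixed dimension, see Habring and Zach (2026) and Xin, Zhan and Zhang (2026). We know of no earlier necessary and sufficient condition on the growth of the dimension.

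Several ingredients have antecedents. The exponent $1/2$ is the boundary of the Young regime for finite-dimensional equations with distributional drift [see Flandoli, Issoglio and Russo (2017) and, for ill-posedness beyond it, Kremp and Perkowski (2023)]. Proposition 1 is a dimension-free estimate of that type. Fractional time derivatives were used for parabolic problems by Kaplan (1966) and by Dier and Zacher (2017). Transport of a diffusion by a wave is the stochastic Stokes drift of Jansons and Lythe (1998).

## 2. The signal and its conditional law.

Let $(E,\|\cdot\|)$ be a separable Banach space. Let $\mu$ be the standard Gaussian product measure on $R^{\mathbb N}$, or on $R^n$ when the context requires. We are given $\varphi_j\in E$ such that

$$I_h(\xi)=\sum_{j\le h}\xi_j\varphi_j$$

converges $\mu$-a.s. to a limit $I_\infty(\xi)$, whose law is the prior $P_X$. Every centered Gaussian measure with infinite-dimensional support has this form, with any orthonormal basis of its Cameron–Martin space. There is a constant $C$ such that $\|I_h(z)\|\le C|z|$ for all $h$ and $z\in R^h$ [see Bogachev (1998)].

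Throughout, $Q:E\to[0,\bar Q]$ is Borel and $P_X$-a.e. continuous. It is called $\alpha$-Hölder, $0<\alpha\le1$, if $|Q(f)-Q(g)|\le C\|f-g\|^\alpha$ for all $f,g$. For $h\le\infty$ put

$$Q_h=Q\circ I_h,\qquad \pi_h=\frac{e^{-Q_h}\mu}{\mu(e^{-Q_h})},\qquad P^y_h=\pi_h\circ I_h^{-1}.$$

Write $\pi=\pi_\infty$. The conditional law is $P^y=P^y_\infty$. Since $Q_h\to Q_\infty$ boundedly and a.s., $\pi_h\to\pi$ in total variation and $P^y_h\to P^y$ weakly.

The measures $\mu,\pi_h,\pi$ have mutual densities bounded by $e^{2\bar Q}$. Unless otherwise indicated, $\|\cdot\|_p$ is the norm of $L_p(\pi)$, and operator norms and adjoints refer to $L_2(\pi)$. Positive constants $C,c$ may change from line to line.

## 3. The diffusions at a fixed level.

Let $W$ be bounded and measurable on $R^n$, and let $G\subset R^n$ be open. Let $\mathscr V(G)$ be the closure of $C_0^\infty(G)$ in the norm $(\int(u^2+|\nabla u|^2)\,d\mu)^{1/2}$. The form $\int|\nabla u|^2e^{-W}d\mu$ on $\mathscr V(G)$ defines a nonnegative self-adjoint operator $A(W,G)$ on $L_2(G,e^{-W}\mu)$. We write $A(W)$ when $G=R^n$. Then $e^{-\tau A(W)}$ is the semigroup of a conservative diffusion, which for smooth $W$ with bounded derivatives solves

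$$dx=-(x+\nabla W(x))\,dt+\sqrt2\,dB. \tag{1}$$

All our initial laws are absolutely continuous, so exceptional starting points play no role.

We recall two facts from Fukushima, Oshima and Takeda (2011), Chapter 4. First, killing the diffusion at its exit time $\sigma$ from $G$ gives the semigroup $e^{-\tau A(W,G)}$. Second, $\mathbb E_xe^{-\sigma}$ is the equilibrium potential of $G^c$. Hence, if $\psi\in\mathscr V(R^n)$ equals 1 near $G^c$ and $\tau\le1$,

$$\int\big(1-e^{-\tau A(W,G)}1\big)^2e^{-W}d\mu\le e^2\int(\psi^2+|\nabla\psi|^2)e^{-W}d\mu. \tag{2}$$

Functions on $G$ are extended by zero.

Let $T^h_\tau$ be the semigroup on $R^{\mathbb N}$ under which the first $h$ coordinates follow the diffusion of $Q_h$ and the others are independent Ornstein–Uhlenbeck (OU) processes. For any $n\ge h$ it is the tensor product of $e^{-\tau A(Q_h)}$ on $R^n$ with an OU semigroup. Thus $L_2$ operator estimates may be proved in finite dimension.

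Put $\lambda=e^{-\bar Q}$. By the inequality of Gross (1975) and the perturbation lemma of Holley and Stroock (1987), $\mathrm{Ent}_{\pi_h}(f^2)\le(2/\lambda)\,\pi_h(|\nabla f|^2)$. Therefore $T^h$ has spectral gap at least $\lambda$ in $L_2(\pi_h)$, and

$$\|T^h_\tau\|_{L_p(\pi_h)\to L_q(\pi_h)}\le1\quad\text{if } 1<p\le q\le1+(p-1)e^{2\lambda\tau}. \tag{3}$$

Let $\Pi f=\pi(f)$ and

$$\mathscr G=\{\Pi+R:\ \Pi R=R\Pi=0,\ \|R\|\le e^{-\lambda}\}.$$

LEMMA 1. *Fix $L$, and let $U=T^{j_1}_{\tau_1}\cdots T^{j_L}_{\tau_L}$ with $\tau_i\ge0$ and $\sum\tau_i=1$. Then $\operatorname{dist}(U,\mathscr G)\to0$ as $\min j_i\to\infty$, uniformly in the $\tau_i$.*

PROOF. Let $d_h=(d\pi_h/d\pi)^{1/2}$, so that $d_h^{\pm1}\to1$ boundedly and a.s. The operator $\tilde T^h_\tau=d_hT^h_\tau d_h^{-1}$ is self-adjoint, fixes the unit vector $d_h$, and has norm at most $e^{-\lambda\tau}$ on its orthogonal complement. The projection on $d_h$ tends to $\Pi$ in norm. Hence the product $\tilde U$ of the $\tilde T^{j_i}_{\tau_i}$ is at distance $o(1)$ from $\mathscr G$.

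Expand $U-\tilde U$ into $2L$ products, each containing a factor $d_h^{\pm1}-1$. By Hölder's inequality this factor has norm $o(1)$ from $L_q$ to $L_p$ whenever $q>p$. All factors are uniformly bounded on every $L_p$. Some $\tau_i$ is at least $1/L$. By (3) the corresponding semigroup is bounded from $L_2$ to $L_q$ and from $L_{q'}$ to $L_2$, where $q=1+e^{2\lambda/L}$ and $q'$ is the conjugate exponent. Use the first bound if the small factor acts after this semigroup and the second if it acts before. Each product then has norm $o(1)$. □

## 4. Interactions which vary in time.

Lemma 1 allows only a bounded number of changes of potential. We now give two estimates which allow many. A *step family* $W_r$ consists of bounded measurable functions and is constant in $r$ between finitely many switching times. Its *evolution* $u(r)$ from $u(0)=f$ is obtained by applying the corresponding semigroups in succession.

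For the first estimate let $O_\tau=e^{-\tau\mathscr N}$ be the OU semigroup on $R^n$, and put $\|f\|_{(\sigma)}=\|(1+\mathscr N)^{\sigma/2}f\|_{L_2(\mu)}$.

LEMMA 2. *Let $1/2<\alpha\le1$ and $1-\alpha<\beta<1/2$. Let $w$ be smooth with bounded gradient, with supremum norm and $\alpha$-Hölder constant at most $K$. Then*

$$\|\nabla w\cdot\nabla f\|_{(-\beta)}\le\eta(\|w\|_{L_2(\mu)})\,\|f\|_{(1+\beta)},$$

*where $\eta$ is bounded and nondecreasing, $\eta(0+)=0$, and $\eta$ depends only on $K,\alpha,\beta$.*

PROOF. All norms in this proof refer to $\mu$. Let $\|f\|_{(1+\beta)}=\|g\|_{(\beta)}=1$ and $\Phi=g\nabla f$. We must bound $\int\nabla w\cdot\Phi\,d\mu$.

For a stationary OU process $y$, the spectral theorem gives $\mathbb E|g(y_\tau)-g(y_0)|^2\le2\tau^\beta$. The same holds for $\nabla f$, because $(1+\mathscr N)\nabla=\nabla\mathscr N$. By the Schwarz inequality,

$$\|(1-e^{-\tau}O_\tau)\Phi\|_1\le C\tau^{\beta/2},\qquad\tau\le1.$$

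For a unit vector $v$, a standard Gaussian vector $Y$ and $\sigma^2=1-e^{-2\tau}$, Mehler's formula gives

$$v\cdot\nabla O_\tau w(x)=e^{-\tau}\sigma^{-1}\,\mathbb E\big[w(e^{-\tau}x+\sigma Y)\,(v\cdot Y)\big].$$

We may subtract $w(e^{-\tau}x+\sigma(Y-(v\cdot Y)v))$ from the first factor, since it is independent of $v\cdot Y$. Thus $|\nabla O_\tau w|\le C\tau^{(\alpha-1)/2}$, with $C$ independent of $n$.

Since $\nabla O_{2\tau}=e^{-\tau}O_\tau\nabla O_\tau$, we have $\nabla w=\sum_{j\ge0}b_j$, where

$$b_0=\nabla O_1w,\qquad b_j=(1-e^{-\tau}O_\tau)\nabla O_\tau w\quad\text{with }\tau=2^{-j},\ j\ge1.$$

By the symmetry of $O_\tau$,

$$\Big|\int b_j\cdot\Phi\,d\mu\Big|\le C2^{-j(\alpha+\beta-1)/2},$$

which is summable.

It remains to show that each term tends to zero with $\|w\|_2$, uniformly in $f,g,n$. We have $|b_j|\le C_j$ and $\|b_j\|_2\le C_j\|w\|_2$. Write $g=(g-O_\varepsilon g)+O_\varepsilon g$ and use the hypercontractivity of $O_\varepsilon$. This gives, for some finite $q(\varepsilon)$,

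$$\Big|\int b_j\cdot\Phi\,d\mu\Big|\le\big\||b_j|g\big\|_2\le C_j\varepsilon^{\beta/2}+\|b_j\|_{q(\varepsilon)}.$$

Let $\|w\|_2\to0$ and then $\varepsilon\to0$. □

PROPOSITION 1. *Let $\alpha>1/2$. Suppose that $W$ and the members of a step family $W_r$, $0\le r\le1$, on $R^n$ have supremum norms and $\alpha$-Hölder constants at most $K$. If $\|W_r-W\|_{L_2(\mu)}\le\delta$ for all $r$, where $\delta>0$, then*

$$\|u(1)-e^{-A(W)}f\|_{L_2(\mu)}\le\eta_1(\delta)\|f\|_{L_2(\mu)},$$

*where $\eta_1$ depends only on $K,\alpha$ and $\eta_1(0+)=0$.*

PROOF. First let $f$ and the potentials be smooth with bounded derivatives. Then

$$u(r)=O_rf-\int_0^rO_{r-r'}\big(\nabla W_{r'}\cdot\nabla u(r')\big)\,dr'.$$

Fix $\beta$ as in Lemma 2. For $r\le1$,

$$\|O_rg\|_{(1+\beta)}\le C\min\{r^{-(1+\beta)/2}\|g\|_{(0)},\ r^{-(1+2\beta)/2}\|g\|_{(-\beta)}\},$$

and both singularities are integrable. By Lemma 2, for $\Lambda$ large depending only on $K,\alpha,\beta$, the integral operator has norm at most $1/2$ with respect to

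$$\sup_{0<r\le1}e^{-\Lambda r}r^{(1+\beta)/2}\|u(r)\|_{(1+\beta)}.$$

The same is true with $W$ in place of $W_{r'}$. By Lemma 2 applied to $W_{r'}-W$, with $2K$ for $K$, the two operators differ by at most $C\eta(\delta)$. Subtracting the two equations proves the estimate.

In general, mollify the potentials. This preserves the bounds $K$, and the mollifications converge uniformly. The resolvents then converge by the Lax–Milgram lemma, so the semigroups converge strongly. The estimate passes to the limit with $\eta_1(\delta)=C\eta(2\delta)$, and extends to all $f$ by density. □

The second estimate uses no regularity in space. For a right-continuous step function $w$ on $R$ with finitely many jumps, put

$$V_p(w)=\sup|w|+\sup_{r_0<\dots<r_l}\Big(\sum_i|w(r_{i+1})-w(r_i)|^p\Big)^{1/p}.$$

The next lemma is a multiplier theorem of classical type [see Strichartz (1967)]. We include its short proof.

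LEMMA 3. *If $1\le p<4$, multiplication by $w$ has norm at most $C_pV_p(w)$ on $H^{1/4}(R)$ and on $H^{-1/4}(R)$.*

PROOF. By duality it suffices to treat $H^{1/4}$, whose seminorm is given by $[g]^2=\iint|g(r)-g(r')|^2|r-r'|^{-3/2}dr\,dr'$. If $|v|\le1$ and $v$ is constant between the points of a set $J$ of $M\ge1$ points, then

$$[vg]^2\le2[g]^2+C\int|g(r)|^2\operatorname{dist}(r,J)^{-1/2}\,dr.$$

The weight has norm at most $C\sqrt M$ in the Lorentz space $L_{2,\infty}$. The Sobolev embedding $H^{1/4}\subset L_{4,2}$ bounds $|g|^2$ in $L_{2,1}$. So $v$ has multiplier norm at most $CM^{1/4}$.

Now let $V_p(w)=1$. Define $w_j$ from left to right, resetting it to the current value of $w$ whenever the two differ by more than $2^{-j}$. Then $|w-w_j|\le2^{-j}$ and $w_j$ has at most $2^{jp}$ jumps. The multiplier norm of $w_{j+1}-w_j$ is at most $C2^{-j}2^{jp/4}$, which is summable. □

PROPOSITION 2. *Let $1\le p<4$. There are $\delta_p,C_p>0$, depending only on $p$, with the following property. Let $G\subset R^n$ be open. Let $W_r$, $0\le r\le\varrho$, be a step family with $W_r=W_0$ for $r<2^{-L}\varrho$, where $L\ge0$ is an integer. Put $w_r=e^{W_0-W_r}-1$ on $[0,\varrho)$ and $w_r=0$ elsewhere, and suppose that*

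$$\sup_{x\in G}V_p(w_\cdot(x))\le\delta\le\delta_p.$$

*Then the evolution killed outside $G$ satisfies, in the norm of $L_2(G,e^{-W_0}\mu)$,*

$$\|u(\varrho)-e^{-\varrho A(W_0,G)}f\|\le\big((1+C_p\delta)^L-1\big)\|f\|.$$

PROOF. Norms and inner products refer to $e^{-W_0}\mu$ on $G$. Write $A=A(W_0,G)$, $\mathscr V=\mathscr V(G)$ and $|g|_\tau=\|(1+\tau A)^{1/4}g\|$. We first claim that for $0<r<r+\tau\le\varrho$,

$$|u(r+\tau)-e^{-\tau A}u(r)|_\tau\le C\delta\,|u(r)|_\tau. \tag{4}$$

Shift and rescale time so that the interval is $[0,1]$. This replaces $A$ by $\tau A$ and $\nabla$ by $\sqrt\tau\,\nabla$, for which we keep the old symbols. Set $w=0$ outside $[0,1)$, so that $V_p(w_\cdot(x))\le C\delta$, and continue $u$ accordingly for all positive times. Its initial value $g$ belongs to $\mathscr V$, and for a.e. positive time

$$\langle(1+w)u',v\rangle+\langle(1+w)\nabla u,\nabla v\rangle=0,\qquad v\in\mathscr V.$$

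Put $Y^0(r)=e^{-|r|(1+A)}g$. Let $Y(r)=e^{-r}u(r)$ for $r\ge0$ and $Y(r)=Y^0(r)$ for $r<0$. Then $Z=Y-Y^0$ satisfies, on the whole line,

$$\langle Z'+Z,v\rangle+\langle\nabla Z,\nabla v\rangle=-\langle g_0,v\rangle-\langle g_1,\nabla v\rangle, \tag{5}$$

where $g_0=w(Y'+Y)$ and $g_1=w\nabla Y$.

Let a hat denote the Fourier transform in time, let $\langle\omega\rangle=|1+i\omega|$, and define

$$
\begin{aligned}
\|Y\|_*^2&=\int\langle\omega\rangle^{1/2}\big(\langle\omega\rangle\|\hat Y\|^2+\|\nabla\hat Y\|^2\big)\,d\omega\\
&=\|Y'+Y\|^2_{H^{-1/4}(R;L_2)}+\|\nabla Y\|^2_{H^{1/4}(R;L_2)}.
\end{aligned}
$$

For $a\ge0$ we have the elementary bounds

$$\int\frac{\langle\omega\rangle^{1/2}(\langle\omega\rangle+a)(1+a)^2}{((1+a)^2+\omega^2)^2}\,d\omega\le C(1+a)^{1/2},\qquad\int\frac{d\omega}{\langle\omega\rangle^{1/2}(\langle\omega\rangle+a)}\le\frac C{(1+a)^{1/2}}.$$

Apply the spectral theorem for $A$, together with Fourier inversion and the Schwarz inequality in the second case. We obtain

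$$\|Y^0\|_*\le C|g|_1,\qquad|Z(1)|_1\le C\|Z\|_*. \tag{6}$$

We also need to know that $\|Y\|_*$ is finite. Each piece of the evolution starts in $\mathscr V$, so $Y\in H^1(R;L_2)$. Moreover, $\nabla Y$ is a finite sum of terms

$$1_J(r)\,\nabla e^{-|r-r_j|(1+A_j)}f_j,$$

where $J$ is an interval, $f_j\in\mathscr V$, and $A_j$ is the operator of one piece. Each term belongs to $H^{1/4}(R;L_2)$, by the first bound in (6) for $A_j$ and by Lemma 3.

Now transform (5) and take $v=\hat Z(\omega)$. The left side has modulus at least $(\langle\omega\rangle\|\hat Z\|^2+\|\nabla\hat Z\|^2)/\sqrt2$. Hence

$$\langle\omega\rangle\|\hat Z\|^2+\|\nabla\hat Z\|^2\le2\big(\langle\omega\rangle^{-1}\|\hat g_0\|^2+\|\hat g_1\|^2\big).$$

Multiply by $\langle\omega\rangle^{1/2}$, integrate, and apply Lemma 3 for each fixed $x$:

$$\|Z\|_*^2\le2\|g_0\|^2_{H^{-1/4}(R;L_2)}+2\|g_1\|^2_{H^{1/4}(R;L_2)}\le C\delta^2\|Y\|_*^2.$$

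Since $Y=Y^0+Z$, for small $\delta$ this gives $\|Z\|_*\le C\delta\|Y^0\|_*$. Together with (6), this proves (4).

Return to the original time scale. Put $r_i=2^{i-L}\varrho$ and $e_i=|u(r_i)-e^{-r_iA}f|_{r_i}$, so that $e_0=0$. We have $|e^{-\tau A}g|_{2\tau}\le\|g\|$ and $|g|_{2\tau}\le2^{1/4}|g|_\tau$. Thus (4) with $r=\tau=r_i$ yields

$$e_{i+1}\le e_i+C_p\delta\,(e_i+\|f\|).$$

Iterating $L$ times completes the proof. □

## 5. Convergence of the process with increasing dimension.

A *schedule* is a deterministic sequence $0=t_1<t_2<\cdots$ tending to infinity. Put $h_t=h$ for $t_h\le t<t_{h+1}$. Let $x_t$ be the process on $R^{\mathbb N}$ which starts with law $\mu$ and follows $T^h$ during $[t_h,t_{h+1})$, and put

$$X_t=I_{h_t}(x_t).$$

At time $t_h$ the $h$th coordinate is standard Gaussian and independent of the history of the lower ones. The inactive coordinates therefore need not be simulated, and for $t_h=c(h-1)$ this is the process of Amit and Piccioni (1991).

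We call the process *consistent* if both of the following hold.

(a) The total variation distance between the law of $X_t$ and $P^y_{h_t}$ tends to zero. In particular, $X_t$ converges in law to $P^y$.

(b) For every bounded Borel $F$ on $E$ which is $P^y$-a.e. continuous,

$$\frac1t\int_0^tF(X_u)\,du\to P^y(F)\quad\text{a.s.}$$

Let $\rho_t$ be the density of $x_t$ with respect to $\pi$. Since $T^h$ preserves $\pi_h$, we have $\rho_t\le C^{h_t}$. Let $U_t$ be the transition operator from time $t$ to time $t+1$. Given open cylinder sets $G_t$, let $\Omega_t$ be the event that $x$ stays in $G_t$ during $[t,t+1]$, and put

$$K_tf(x)=\mathbb E[f(x_{t+1})1_{\Omega_t}\mid x_t=x].$$

The choice $G_t=R^{\mathbb N}$ gives $K_t=U_t$.

LEMMA 4. *Suppose that, as $t\to\infty$,*

$$\varepsilon_t=\operatorname{dist}(K_t,\mathscr G)\to0\quad\text{and}\quad p_t=\sum_{n\ge0}\mathbb P(\Omega_{t+n}^c)\to0.$$

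*Then the process is consistent.*

PROOF. (a) Put $\sigma_0=\rho_t$ and $\sigma_{n+1}=K_{t+n}^*\sigma_n$. Then $0\le\sigma_n\le\rho_{t+n}$ and $\pi(\sigma_n)\ge1-p_t$. The numbers $a_n=\|(1-\Pi)\sigma_n\|_2$ satisfy

$$a_{n+1}\le e^{-\lambda}a_n+\varepsilon_{t+n}(1+a_n).$$

So $a_n\to0$, uniformly for $t$ in any bounded interval. Also $\|\rho_{t+n}-1\|_1\le a_n+2p_t$. Letting $t$ range over a late unit interval, we find that $\rho_t\to1$ in $L_1(\pi)$. Since $\pi_h\to\pi$ in total variation, (a) follows.

(b) We use the spectral method for exponential moments [see Lezaud (1998)]. Let $f$ be bounded and measurable on $R^{\mathbb N}$ with $\pi(f)=0$. Let $M_\theta$ be multiplication by $e^{\theta f}$, and put $J=\Pi+e^{-\lambda}(1-\Pi)$. At $\theta=0$ the analytic self-adjoint family $M_\theta J^2M_\theta$ has the simple isolated top eigenvalue 1, whose derivative is $2\pi(f)=0$. Hence $\|JM_\theta\|\le1+C\theta^2$ for small $\theta$.

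Every $S\in\mathscr G$ satisfies $\|Sg\|_2\le\|Jg\|_2$. Thus $\|K_tM_\theta\|\le1+C\theta^2+C\varepsilon_t$, and the Markov property gives

$$\mathbb E\Big[\exp\Big(\theta\sum_{i=1}^nf(x_{t+i})\Big);\ \bigcap_{i\ge0}\Omega_{t+i}\Big]\le\|\rho_t\|_2\,e^{C\theta^2n+o(n)}.$$

Use small $\theta$ of both signs, Markov's inequality and the Borel–Cantelli lemma. It follows that $n^{-1}\sum_{i\le n}f(x_{t+i})\to0$ a.s. on $\bigcap_i\Omega_{t+i}$. Replacing $t$ by $t+j$, $j\in\mathbb N$, does not affect the limit, and $p_{t+j}\to0$. So the convergence holds a.s. for each $t$. Integrating over $t\in[0,1]$, by Fubini's theorem and bounded convergence, we obtain

$$\frac1t\int_0^tf(x_u)\,du\to\pi(f)\quad\text{a.s.}$$

for every bounded measurable $f$.

Apply this to $F\circ I_\infty$ and to each $g_n=\sup_{h\ge n}|F\circ I_h-F\circ I_\infty|$. Since $\pi(g_n)\to0$, (b) follows. □

THEOREM 1. *For bounded $Q$, the process is consistent in each of the following cases.*

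(i) *$Q$ is $P_X$-a.e. continuous and $\sup_t(h_{t+1}-h_t)<\infty$.*

(ii) *$Q$ is $\alpha$-Hölder with $\alpha>1/2$, and the schedule is arbitrary.*

(iii) *$Q$ is $\alpha$-Hölder, $\|\varphi_j\|\le Cj^{-s}$ with $s>1/2$, and $t_{h+1}-t_h\ge ch^{-\gamma}$ with*

$$0\le\gamma<\min(1,4s\alpha).$$

*In addition, either $\gamma<s$, or $E$ is a Hilbert space in which the $\varphi_j$ are orthogonal.*

PROOF. (i) Apply Lemmas 1 and 4 with $K_t=U_t$.

(ii) The $Q_h$ have uniformly bounded Euclidean Hölder constants and form a Cauchy sequence in $L_2(\mu)$. Proposition 1, with $W_r=Q_{h_{t+1-r}}$ and $W=Q_{h_t}$, gives $\|U_t-T_1^{h_t}\|\to0$. Lemmas 1 and 4 again apply.

(iii) By (ii) we may assume $\alpha\le1/2$. Choose $p\in[1,4)$ and $\gamma'\in(\gamma,1)$ with $\gamma'<ps\alpha$. In the first alternative require also $\gamma'<s$.

Write $h=h_t$, $n=h_{t+1}$ and $N=n-h$. Since $\gamma<1$, the bound on the holding times gives $n\le Ch$ and $N\le Ch^\gamma$. Put $S=h^{\gamma'}$, and take $t$ large, so that $N\le S$. If $N=0$ we do not kill, and $K_t=T_1^h$ is covered by Lemma 1. Otherwise let

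$$G_t=\Big\{\xi:\sum_{h<j\le n}\xi_j^2<S\Big\}.$$

Denote by $\mathring T^j$ the semigroup $T^j$ killed outside $G_t$. Then $K_t=\mathring T^h_{\tau_h}\cdots\mathring T^n_{\tau_n}$, where $\tau_j$ is the time spent at level $j$ during $[t,t+1]$.

*The probability of killing.* In (2) take a function $0\le\psi\le1$ of the norm of $(\xi_{h+1},\dots,\xi_n)$, with $|\nabla\psi|\le1$, which vanishes when that norm is below $\sqrt S/2$. Since $N=o(S)$, the chi-square tail bound gives

$$\|1-\mathring T^j_\tau1\|_2\le Ce^{-cS},\qquad h\le j\le n,\ \tau\le1. \tag{7}$$

We also need a rough bound on $\rho_t$. Apply (3) to each factor of $U_t$, losing a constant at each change of measure. With $q=1+e^{2\lambda}>2$ this gives $\|U_t\|_{L_2\to L_q}\le C^{N+1}$ for all $t$. By duality and interpolation,

$$\|\rho_{t+1}\|_2\le C^{N+1}\|\rho_t\|_{q'}\le C^{N+1}\|\rho_t\|_2^{2/q}.$$

Since $2/q<1$, iteration yields $\log\|\rho_t\|_2\le Ch_t^\gamma$ for all $t$.

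Use this bound, (7) and the Schwarz inequality on each of the $N+1$ holding intervals. We get

$$\mathbb P(\Omega_t^c)\le C\exp(Ch^\gamma-ch^{\gamma'}).$$

Among the intervals $[t+i,t+i+1]$, those in which we kill start at distinct levels. Hence $p_t\to0$.

*The variation of the interaction.* Let $\xi\in G_t$. Let $\Delta_1,\dots,\Delta_l$, $l\le N\le S$, be increments of $j\mapsto I_j(\xi)$ over nonoverlapping subintervals of $[h,n]$. By the Schwarz inequality, $\sum\|\Delta_i\|\le Ch^{-s}S$. Considering separately $p\alpha\le1$ and $p\alpha>1$, we obtain

$$\sum_i\|\Delta_i\|^{p\alpha}\le C\max\{Sh^{-ps\alpha},(Sh^{-s})^{p\alpha}\}.$$

In the orthogonal case $\sum\|\Delta_i\|^2\le Ch^{-2s}S$. Since $p\alpha<2$, Hölder's inequality then gives the bound $CSh^{-ps\alpha}$ alone. In either alternative the bound is a negative power of $h$. Thus the $p$-variation of $j\mapsto Q_j(\xi)$ on $[h,n]$ is at most $Ch^{-c}$, uniformly on $G_t$.

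*Comparison with two levels.* Put

$$K'=\mathring T^{n-1}_{1-\tau_n}\mathring T^n_{\tau_n},\qquad U'=T^{n-1}_{1-\tau_n}T^n_{\tau_n}.$$

If $N=1$, then $K_t=K'$. If $N\ge2$, apply Proposition 2 to $\mathring T^h_{\tau_h}\cdots\mathring T^{n-1}_{\tau_{n-1}}$, with $W_0=Q_{n-1}$ and $\delta=Ch^{-c}$. The factor which acts first runs for a complete holding time $\tau_{n-1}\ge ch^{-\gamma}$, so we may take $L\le C\log h$. Therefore

$$\|K_t-K'\|\le Ch^{-c}\log h\to0.$$

Finally, Hölder's inequality on path space gives

$$|(U'-K')f|\le(U'|f|^{3/2})^{2/3}(1-K'1)^{1/3}.$$

One factor of $U'$ runs for a time at least $1/2$. By (3), the first factor on the right therefore has norm at most $C\|f\|_2$ in $L_r$, for a fixed $r>2$. The second factor is at most 1 and, by (7), tends to zero in every $L_{r'}$ with $r'<\infty$. Hence $\|U'-K'\|\to0$. Lemma 1 now gives $\operatorname{dist}(K_t,\mathscr G)\to0$, and Lemma 4 completes the proof. □

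## 6. Schedules which are too fast.

In this section we assume that there are $\ell_j\in E^*$ with $\ell_j(\varphi_i)=\delta_{ij}$.

THEOREM 2. (i) *If $t_{h+1}-t_h\to0$, there are a bounded uniformly continuous $Q$ and a bounded continuous $F$ on $E$ such that $\mathbb EF(X_t)$ does not converge to $P^y(F)$, and $t^{-1}\int_0^tF(X_u)\,du$ does not converge to $P^y(F)$ in probability. Each $Q_h$, $h<\infty$, is smooth with bounded derivatives.*

(ii) *Suppose in addition that, for some $s>1/2$,*

$$\Big(\sum_{j\le n}\ell_j(f)^2\Big)^{1/2}\le Cn^s\|f\|\quad\text{for all } n,f, \tag{8}$$

*and that $t_{h+1}-t_h\asymp h^{-\gamma}$ with $0<4s\alpha\le\gamma<1$. Then $Q$ can be taken $\alpha$-Hölder.*

PROOF. The interaction will read the current level from the high coordinates and use it as the phase of a wave in the first coordinate.

Let $b$ be a large constant, to be fixed below. Until the last step, $C$ and $c$ are absolute constants. For $T$ large, depending on $b$, put

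$$H=h_T,\qquad H'=h_{2T+1},\qquad J=\{j:H/2<j\le16H'\},$$

$$\tau=\sup_{h\ge H}(t_{h+1}-t_h),\qquad k=(b\tau)^{-1/2},\qquad a=2k^{-1/2}.$$

Then $a^2k=4$, and $a\to0$ as $T\to\infty$. Also $H'\ge1/\tau\ge k^2$. For $x\in R^J$, let $x^h$ be $x$ with the coordinates beyond $h$ set to zero.

*Step 1: a clock.* We construct a smooth compactly supported $\Gamma:R^J\to\mathbb C$ such that

$$|\Gamma|\le2,\qquad|\nabla\Gamma|\le Cb^{-1/2},\qquad\Gamma(x)=0\ \text{ if } x=0\text{ or }|x|\ge3\sqrt{H'}, \tag{9}$$

and such that, for $y$ standard Gaussian in $R^J$,

$$\mathbb E\big|\Gamma(y^{h_t})-e^{-ik^2t}\big|\le Cb^{-1/2},\qquad T\le t\le2T+1. \tag{10}$$

For $H\le h\le H'$ let $D_h$ be the set of $x\in R^J$ with $x=x^h$ and

$$\sum_{h-l<j\le h}x_j^2\ge l/2\quad\text{for all integers } l\text{ with }\sqrt b\le l\le h-H.$$

Since $\mathbb P(\chi_l^2<l/2)\le e^{-l/16}$, we have $\mathbb P(y^h\notin D_h)\le Cb^{-1/2}$. If $l=|h-h'|\ge\sqrt b$, then $\operatorname{dist}(D_h,D_{h'})\ge\sqrt{l/2}$. The phases $\theta_h=k^2t_h$ satisfy $|\theta_h-\theta_{h'}|\le|h-h'|/b$.

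Following the extension formula of McShane (1934), define

$$g_1(x)=1\wedge\min_{H\le h\le H'}\big\{\cos\theta_h+2b^{-1/2}\operatorname{dist}(x,D_h)\big\}.$$

This function has values in $[-1,1]$ and Lipschitz constant $2b^{-1/2}$. On $D_h$ it lies between $\cos\theta_h-b^{-1/2}$ and $\cos\theta_h$. Indeed, an index at distance $l<\sqrt b$ from $h$ changes the cosine by at most $b^{-1/2}$. For $l\ge\sqrt b$ the change is at most $\min(2,l/b)\le\sqrt{2l/b}$, which the distance term compensates.

Define $g_2$ in the same way with the sine. Mollify both functions, changing them by at most $b^{-1/2}$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $[\sqrt H/2,2\sqrt{H'}]$, supported in $[\sqrt H/4,3\sqrt{H'}]$, and with $|\chi'|\le C/\sqrt H$. Put

$$\Gamma(x)=\chi(|x|)\big(g_1(x)-ig_2(x)\big).$$

The vector $y^h$ has between $H/2$ and $H'$ nonzero coordinates, so $\chi(|y^h|)=1$ with probability tending to 1, uniformly in $h$. Also $|k^2t-\theta_{h_t}|\le1/b$. Thus (9) and (10) hold for large $T$.

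*Step 2: the interaction.* Put

$$Q^T(f)=a\operatorname{Re}\big[e^{ik\ell_1(f)}\,\Gamma\big((\ell_j(f))_{j\in J}\big)\big].$$

Choose times $T_n\to\infty$, and attach the index $n$ to the objects above. Take $T_1$ so large, and the growth so fast, that $H_1\ge2$ and

$$H_{n+1}\ge32H_n',\qquad\sum_na_n\le1/b,\qquad\sum_na_nk_n\,\mathbb P\big(\chi^2_{|J_n|}\le(3\sqrt{H_n'}+1)^2\big)\le1/b. \tag{11}$$

The last requirement can be met because $|J_n|\ge15H_n'$, so that the probability is at most $e^{-cH_n'}\le e^{-ck_n^2}$. The blocks $J_n$ are disjoint and do not contain 1.

Let $Q=1+\sum_nQ^{T_n}$. This is a uniformly convergent sum of bounded Lipschitz functions, so it is bounded and uniformly continuous. At any finite level only finitely many terms are nonzero, because $\Gamma_n(0)=0$. Hence $Q_h$ is smooth with bounded derivatives, and $x_t$ solves (1) with $W=Q_{h_t}$.

*Step 3: the first coordinate.* Let $y_t$ be the stationary OU process with the same initial value and noise as $x_t$. Only $Q^{T_n}$ depends on the coordinates in $J_n$. Variation of constants and (9) give, for all $t$,

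$$|(x_t-y_t)_{J_n}|\le Ca_nb^{-1/2}\le1. \tag{12}$$

Fix $n$ and drop it from the notation. Let $z_t$ be the first coordinate of $x_t$, and put $\Gamma_t=\Gamma((y_t)_J^{h_t})$. On $[T,2T]$,

$$dz=\big(-z+D(t,z)+R_t\big)dt+\sqrt2\,dB_1,\qquad D(t,z)=ak\operatorname{Im}(e^{ikz}\Gamma_t),$$

where $\mathbb E|R_t|\le C/b$. To see this, note that the later terms of $Q$ vanish at these levels. In the current term, replacing $x$ by $y$ costs at most $Ca^2k/b$, by (9) and (12). An earlier term, of index $n'$, has its whole block active. It contributes at most $2a_{n'}k_{n'}$, and contributes nothing unless $|(y_t)_{J_{n'}}|\le3\sqrt{H'_{n'}}+1$. These contributions are controlled by (11).

We remove the oscillating drift by a corrector. Define

$$u_t=\int_t^\infty k^2e^{-k^2(r-t)}\Gamma_r\,dr,\qquad v_t=\int_t^\infty4k^2e^{-4k^2(r-t)}u_r\Gamma_r\,dr,$$

$$\psi(t,z)=\frac ak\operatorname{Im}(e^{ikz}u_t)+\frac{a^2}{8k}\operatorname{Im}(e^{2ikz}v_t).$$

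These depend on the future of the $J$-coordinates of $y$, which are independent of $B_1$. We include their entire path in the initial $\sigma$-field, so that Itô's formula applies.

We have $|\psi|+|\psi_z|\le Ca$, $u'=k^2(u-\Gamma_t)$ and $v'=4k^2(v-u\Gamma_t)$. Therefore

$$\psi_t+\psi_{zz}=-D-\tfrac12a^2k\operatorname{Im}(e^{2ikz}u_t\Gamma_t),$$

$$D\psi_z=\tfrac12a^2k\big[\operatorname{Im}(e^{2ikz}u_t\Gamma_t)+\operatorname{Im}(\Gamma_t\bar u_t)\big]+O(a^3k).$$

Since $a^2k=4$, the process $\zeta_t=z_t+\psi(t,z_t)$ satisfies

$$d\zeta=\big[(R_t-z)(1+\psi_z)+2\operatorname{Im}(\Gamma_t\bar u_t)+O(a)\big]dt+\sqrt2\,(1+\psi_z)\,dB_1.$$

If $\Gamma_r$ were exactly $e^{-ik^2r}$, we would have $u_t=e^{-ik^2t}/(1+i)$ and $2\operatorname{Im}(\Gamma_t\bar u_t)=1$. So (10) gives

$$\mathbb E\big|2\operatorname{Im}(\Gamma_t\bar u_t)-1\big|\le C(b^{-1/2}+e^{-k^2}),\qquad T\le t\le2T.$$

Let $g=\arctan$ and $F_0(z)=g''(z)-zg'(z)+g'(z)$. The functions $g$, $g'$, $g''$ and $zg'(z)$ are bounded and Lipschitz. Itô's formula for $g(\zeta_t)$ now gives

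$$\Big|\frac1T\int_T^{2T}\mathbb EF_0(z_t)\,dt\Big|\le C\big(T^{-1}+a+e^{-k^2}+b^{-1/2}\big).$$

Put $F=F_0\circ\ell_1$, so that $F(X_t)=F_0(z_t)$. If $b$ is large enough, then

$$\limsup_n\Big|\frac1{T_n}\int_{T_n}^{2T_n}\mathbb EF(X_t)\,dt\Big|\le\frac18. \tag{13}$$

On the other hand, Gaussian integration by parts and Jensen's inequality give $P_X(F)=\mathbb E(1+\xi_1^2)^{-1}\ge1/2$. Since $|Q-1|\le2/b$, we have $P^y(F)\ge1/4$ for large $b$. As $F$ is bounded, either of the two convergences in the statement would contradict (13). This proves (i).

*Step 4: Hölder continuity.* Under the assumptions of (ii), $t_h\asymp h^{1-\gamma}$ for $h\ge2$. Hence $H'\le CH$, $k\asymp H^{\gamma/2}\le H^s$ and $a\asymp H^{-\gamma/4}\le H^{-s\alpha}$. By (8) and (9),

$$|Q^{T_n}(f)-Q^{T_n}(f')|\le CH_n^{-s\alpha}\min\{1,H_n^s\|f-f'\|\}.$$

The $H_n$ grow at least geometrically, and $0<\alpha<1$. Splitting the sum over $n$ at $H_n^s\|f-f'\|=1$ bounds it by $C\|f-f'\|^\alpha$. □

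We now specialize to the fields of Amit and Piccioni (1991). Let $D\subset R^d$ be a bounded smooth domain and $m>d/2$ an integer. Let the energy form be equivalent to the squared $H^m$ norm on a closed space between $H_0^m(D)$ and $H^m(D)$. The field may be vector valued. Let $e_j$ be the $L_2$-orthonormal eigenfunctions of the form, with eigenvalues $\Lambda_j$ in increasing order. By the min–max principle and Weyl's law, $\Lambda_j\asymp j^{2m/d}$. Take $\varphi_j=\Lambda_j^{-1/2}e_j$.

COROLLARY 1. *Let $h_t=1+[t^\kappa]$ with $\kappa\ge1$, and let $0<\alpha\le1$. Suppose either that $E=L_2(D)$, or that $E=C(\overline D)$, $m\ge d$ and $\sup_j\|e_j\|_\infty<\infty$. Then the process is consistent for every bounded $\alpha$-Hölder $Q$ on $E$ if and only if*

$$\kappa\Big(1-\frac{4\alpha m}d\Big)<1.$$

PROOF. Put $s=m/d$ and $\gamma=1-1/\kappa$. Then $t_{h+1}-t_h\asymp h^{-\gamma}$, and the stated inequality is $\gamma<4s\alpha$. In both cases $\|\varphi_j\|\le Cj^{-s}$. In the first the $\varphi_j$ are orthogonal, and in the second $\gamma<1\le s$. So Theorem 1(iii) gives sufficiency. The functionals $\ell_j(f)=\Lambda_j^{1/2}(f,e_j)$ satisfy (8) by Bessel's inequality, and Theorem 2(ii) gives necessity. □

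REMARK. For the Brownian bridge in $C[0,1]$ with its sine series, the criterion reads $\kappa(1-4\alpha)<1$. Every polynomial schedule is admissible when $\alpha\ge1/4$. For smaller $\alpha$ the first exponent at which the method can fail is $\kappa=1/(1-4\alpha)$.

Two ranges are not decided here. For arbitrary schedules and expansions, Theorem 1(ii) covers $\alpha>1/2$, and Theorem 2(ii) with $s$ close to $1/2$ excludes every $\alpha<1/2$. This leaves $\alpha=1/2$. In the uniform norm with $m<d$, or with eigenfunctions that are not uniformly bounded, the condition of Corollary 1 remains necessary, but we have not shown that it is always sufficient.
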